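# Undoing the friendship paradox in linear games: how many friends it takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who judge a population by their friends see a sample that is both biased and small. We ask how many friends it takes for statistical inference to remove the resulting distortion of average behavior. We study games of complements with linear best responses on a random network with finitely many types. Degrees are of order $n$ and social multipliers are at most $M\ge4$. Agents use a commonly known inference rule, which may be tuned to the degrees and to $M$ but not to the particular game. If multipliers may differ across types by a fixed factor, the smallest worst-case distortion over all rules is of order
$$\min\Big\{1,\ M/n,\ \sqrt{\log(e+M^2/n)/n}\Big\}.$$
Maximum likelihood, and Bayesian updating from a fixed positive Lipschitz prior density, achieve only $\min\{1,M/n\}$. These rules need $n\gg M$ friends. Coarse categories need $n\gg\log M$, and no rule needs fewer. When every type's multiplier is much larger than $n$, agents who correct for the friendship paradox by maximum likelihood act like agents who ignore it.

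## 1 Introduction

Popular people appear in many circles of friends, so a person's friends are not representative of society (Feld, 1991). When people want to act as others do, this *friendship paradox* inflates behavior, in theory (Jackson, 2019) and in the laboratory (Charness et al., 2026). The natural remedy is to discount popular friends. Bjerre-Nielsen and Busch (2022) show that it works in a limiting case: if everybody uses maximum likelihood, samples are infinite and total peer pressure is held fixed, the distortion disappears. They ask how sampling bias and sampling uncertainty interact, and they leave the role of sophistication in finite samples open.

An example shows why finite samples are different. Ann wants to work about as long as her colleagues, and well-connected colleagues like longer hours. She discounts her well-connected friends and estimates the composition of the firm. Her colleagues also respond to estimates, so she must predict what Bob infers from his friends, what he thinks Carol infers from hers, and so on. Each step resamples the previous sample and loses some diversity. Far down the chain, Ann imagines someone whose friends are all of one type and who therefore has nothing to correct. The chance that a given type is the survivor equals its *uncorrected* share among Ann's friends. The more Ann cares about conforming, the more weight this end of the chain receives. Can a better rule of inference prevent the bias from returning, and how many friends would that take?

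In this paper we answer these questions for games with linear best responses. We keep the information structure of Bjerre-Nielsen and Busch, with finitely many types and degrees within a fixed factor of the lowest degree $n$. We let tastes and costs vary by type, and we allow any commonly known rule that maps observations to beliefs. The strength of peer effects is measured by the social multiplier, which is at most $M$.

Our first results show that sampling uncertainty restores sampling bias. If every type's multiplier is large relative to $n$, a maximum likelihood agent plays approximately the unweighted average of her friends' ideal actions, as a naive agent does (Theorem 2). In the conformity game where each friend adds the same amount of pressure, and where popular types prefer higher actions, a distortion survives as the number of friends tends to infinity (Proposition 3).

Our main result determines what any rule can achieve (Theorem 4). We measure a rule by its largest distortion of the average action, over all populations and all games whose multipliers differ across types by at most a fixed factor $\Gamma>1$. For all $n\ge1$ and $M\ge4$ we find the optimal value up to constants. Theorem 5 does the same for standard estimators.

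| Multiplier | Maximum likelihood, or Bayes with a fixed positive Lipschitz prior density | Best rule |
|---|---|---|
| $M\le\sqrt n$ | $M/n$ | $M/n$ |
| $\sqrt n\le M\le n$ | $M/n$ | $\sqrt{\log(e+M^2/n)/n}$ |
| $n\le M\le e^n$ | $1$ | $\sqrt{(\log M)/n}$ |
| $M\ge e^n$ | $1$ | $1$ |

Standard estimators thus need exponentially more friends than necessary. For $M\ge\sqrt n$, the optimal rate is attained by sorting populations into a few categories (Proposition 6). Coarseness is unavoidable: for $M\ge n$, every rule with small distortion makes average behavior almost unresponsive to the population in some places (Proposition 7). Finally, the assumption $\Gamma>1$ cannot be dropped. If all types have the same multiplier, a rule under which each agent counts herself among her friends removes the distortion exactly, at every sample size (Proposition 8).

Section 2 sets up the model and Section 3 contains the main results. Section 4 compares rules of inference. Section 5 discusses related work and Section 6 concludes. The remaining proofs are in the Appendix.

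## 2 Model

There is a continuum of agents with types $k=1,\dots,K$, where $K\ge2$. Type $k$ has degree $d_k$, and
$$1\le n=d_1\le\dots\le d_K\le\rho n$$
for a fixed $\rho\ge1$. The population shares $\delta$ form an unknown point of the simplex $\Delta$. Links follow the configuration model, so the types of an agent's neighbors are independent draws from $p(\delta)$. This map and its inverse are
$$p_k(\delta)=\frac{d_k\delta_k}{\sum_l d_l\delta_l},\qquad \hat\delta_k(y)=\frac{y_k/d_k}{\sum_l y_l/d_l}.\tag{1}$$
Both have first and second derivatives bounded in terms of $K$ and $\rho$, and $y_k/\rho\le\hat\delta_k(y)\le\rho y_k$.

An agent observes $s=(k,y)$, her own type and the shares of the types among her neighbors. In population $\delta$, the type $k$ has law $\delta$ and $d_ky$ is multinomial with parameters $d_k$ and $p(\delta)$. We write $P_\delta$ for the law of $s$.

A *rule* $R$ assigns to each observation a belief $R_s$, which is a probability measure on $\Delta$. The rule and the sampling process are common knowledge. The *maximum likelihood rule* of Bjerre-Nielsen and Busch (2022) puts all mass on $\hat\delta(y)$. Bayesian updating from any prior is a rule, and so is a commonly known random assignment of rules to agents. A rule describes beliefs about the population, so it does not vary with the game being played.

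An agent of type $k$ chooses $x\ge0$ to maximize
$$\theta_kx+a d_k\,x\,E[\bar x]-\tfrac12c_kx^2,$$
where $\bar x$ is the average action in the population and $c_k>ad_k\ge0$. Her best response is
$$x=\varepsilon_kt_k+(1-\varepsilon_k)E[\bar x],\qquad \varepsilon_k=1-\frac{ad_k}{c_k},\quad t_k=\frac{\theta_k}{c_k-ad_k}.\tag{2}$$
We call $t_k$ the *ideal action* and $1/\varepsilon_k$ the *multiplier* of type $k$. We identify a game with a pair $(t,\varepsilon)\in[0,1]^K\times(0,1]^K$, where the bound on $t$ fixes units. Bjerre-Nielsen and Busch study the case in which mean tastes and costs are the same for all types. The experiment of Charness et al. (2026) has $\varepsilon_k=1/2$ and ideal actions that rise with degree.

An *equilibrium* is an action $x(s)$ for each observation such that
$$x(s)=\varepsilon_kt_k+(1-\varepsilon_k)\int V\,dR_s,\qquad V(\delta)=\sum_sP_\delta(s)\,x(s).$$
Thus $V(\delta)$ is the average action when the true population is $\delta$. If $\delta$ were common knowledge, the average action would be the *benchmark*
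$$f(\delta)=\frac{\sum_k\delta_k\varepsilon_kt_k}{\sum_k\delta_k\varepsilon_k}.$$
We call $|V-f|$ the *distortion*. Throughout, $\|\cdot\|$ is the supremum norm.

## 3 How inference from neighbors affects behavior

### 3.1 Equilibrium expectations

Higher-order expectations are described by a Markov chain on $\Delta$. From the state $\delta$, draw an observation $s$ from $P_\delta$ and then draw the next state $\delta'$ from $R_s$. We call this the *belief chain*. For bounded measurable $g$, let $T_kg(\delta)$ be the expectation of $g(\delta')$ when the observer has type $k$. The transition operator of the chain is $Tg=\sum_k\delta_kT_kg$.

**Proposition 1.** *Every rule and game have a unique equilibrium. The average action takes values in $[0,1]$ and is the unique bounded solution of*
$$V-f=\sum_k\delta_k(1-\varepsilon_k)(T_kV-f).\tag{3}$$
*Suppose that all beliefs are supported on $G\subseteq\Delta$ and that all $\varepsilon_k\ge1/M$. If, for every $k$, $|T_kf-f|$ is at most $b_0$ on $G$ and at most $b_1$ on $\Delta$, then*
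$$\|V-f\|\le b_1+Mb_0.\tag{4}$$

*Proof.* The best response map is a contraction with modulus $1-\min_k\varepsilon_k$, and it preserves profiles with values in $[0,1]$. Averaging best responses and using $\sum_k\delta_k\varepsilon_k(t_k-f)=0$ gives $V=\Phi V$, where
$$\Phi g=\sum_k\delta_k\big[\varepsilon_kf+(1-\varepsilon_k)T_kg\big].$$
This is (3), and $\Phi$ is a monotone contraction. Let $e_G=\sup_G|V-f|$. On $G$, equation (3) gives $e_G\le b_0+(1-1/M)e_G$, so $e_G\le Mb_0$. On $\Delta$, it gives $|V-f|\le b_1+e_G$. ∎

The error $b_1$ made at the true population counts once. The error $b_0$ made at the populations that agents consider possible counts $M$ times. This asymmetry is what coarse rules exploit.

### 3.2 Equilibrium properties

**Sophistication and actions.** We begin with the agents of Bjerre-Nielsen and Busch. A share $\sigma$ is *sophisticated*: these agents use maximum likelihood and know $\sigma$. The rest are *naive*: they take $y$ to be both the population and the distribution from which others sample, and they believe that everybody is naive.

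Let $B_kg(y)=Eg(Y/d_k)$, where $Y$ is multinomial with parameters $d_k$ and $y$. The expectations of $\bar x$ held by naive and sophisticated agents who see $y$ solve
$$\begin{aligned}u^N(y)&=\sum_ky_k\big[\varepsilon_kt_k+(1-\varepsilon_k)B_ku^N(y)\big],\\ u^S(y)&=\sum_k\hat\delta_k(y)\big[\varepsilon_kt_k+(1-\varepsilon_k)B_k\big(\sigma u^S+(1-\sigma)u^N\big)(y)\big].\end{aligned}\tag{5}$$
The average action is $V(\delta)=u^S(p(\delta))$. For $\sigma=1$ this is the equilibrium of the maximum likelihood rule. Let $\ell(\delta)=p(\delta)\cdot t$ be the uncorrected average of friends' ideal actions.

**Theorem 2.** *Let $\bar\varepsilon=\max_k\varepsilon_k$.*

1. *For every $\sigma\in[0,1]$, we have $\|V-\ell\|\le\rho d_K\bar\varepsilon$. Every agent who sees $y$, whether naive or sophisticated, takes an action within $(1+\rho d_K)\bar\varepsilon$ of $y\cdot t$.*
2. *Suppose that $\sigma=1$, that $t_k$ is nondecreasing in $k$ and that $\varepsilon_k$ is nonincreasing in $k$. Then $f\le V\le\ell$. If $\varepsilon$ is replaced by $\lambda\varepsilon$ and $\lambda$ decreases from $1$ to $0$, the benchmark stays fixed while $V$ rises monotonically to $\ell$.*

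*Proof.* See Appendix A.1. ∎

When all multipliers are large relative to the number of friends, a society in which everybody corrects for the friendship paradox behaves like one in which nobody does. This regime requires costs that vary by type. With a common cost, $\varepsilon_1>1-d_1/d_K$, and part 1 has no force.

Type-dependent costs arise in the *conformity game*, where an agent minimizes $(x-t_k)^2+ad_k(x-E[\bar x])^2$. Each friend adds the same pressure $a>0$, so $\varepsilon_k=1/(1+ad_k)$. More friends now bring better information and a larger multiplier, and the two effects balance. Let $(W_r)_{r\ge0}$ be the Wright–Fisher diffusion on $\Delta$, whose generator is
$$\mathcal A=\tfrac12\sum_{k,l}p_k(\mathbf 1_{k=l}-p_l)\,\partial_k\partial_l.$$

**Proposition 3.** *Consider the conformity game under maximum likelihood. Fix $a$, $t$ and ratios $1=\rho_1<\dots<\rho_K$, and let $n\to\infty$ with $d_k=\rho_kn$. As functions of $p=p(\delta)$, the benchmark and the average action converge uniformly to*
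$$F(p)=\frac{\sum_kp_k\rho_k^{-2}t_k}{\sum_kp_k\rho_k^{-2}}\qquad\text{and}\qquad v(p)=E\big[F(W_\tau)\mid W_0=p\big],$$
*where $\tau$ is an independent exponential time with mean $a$. If $t_k$ is nondecreasing and not constant, then $v>F$ on the interior of $\Delta$.*

*Proof.* See Appendix A.2. ∎

In this limit, every agent estimates the population consistently and average behavior is still too high.

**Precision and the limits of inference.** We now allow all rules. Fix $\Gamma>1$. From here on, $c$ and $C$ denote positive constants that depend only on $K$, $\rho$ and $\Gamma$ unless stated otherwise. Their values may change from line to line.

**Definition 1.** The *worst-case distortion* $D(R)$ of a rule is the supremum of $\|V-f\|$ over all games with $\min_k\varepsilon_k\ge1/M$ and $\max_k\varepsilon_k\le\Gamma\min_k\varepsilon_k$.

**Theorem 4.** *Let $L=\log(e+M^2/n)$. For every degree vector with $d_1=n\ge1$ and $d_K\le\rho n$, and every $M\ge4$,*
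$$c\,\min\Big\{1,\frac Mn,\sqrt{\frac Ln}\Big\}\ \le\ \inf_RD(R)\ \le\ C\,\min\Big\{1,\frac Mn,\sqrt{\frac Ln}\Big\}.$$
*In particular, along a sequence of pairs $(n,M)$, the worst-case distortion can be made to vanish if and only if $n/\log M\to\infty$.*

The lower bound reflects a conflict between two requirements. Beliefs must respond to the population, which forces them to respond to sampling noise. They must also stay nearly in place through $M$ rounds of resampling.

To express the first requirement, suppose that $\delta_K\in[\frac14,\frac34]$ and $|h|\le\frac14$. Let $\delta[h]$ be the population obtained by adding $h$ to $\delta_K$ and rescaling the other shares proportionally. Appendix A.3 shows that, for every rule and every bounded $g$,
$$\big(Tg(\delta[h])-Tg(\delta)\big)^2\le\big(e^{\Lambda nh^2}-1\big)\operatorname{Var}_\delta g(\delta'),\qquad\Lambda=12\rho^4.\tag{6}$$

*Proof of Theorem 4.* The upper bound $1$ is trivial. The upper bounds $CM/n$ and $C\sqrt{L/n}$ are proved in Theorem 5 and Proposition 6, without using the present theorem.

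For the lower bound, fix a rule and put $\eta=D(R)\le1$. Write $z=\delta_K$. Let $\delta^{(0)},\delta^{(1)},\dots$ be the belief chain and let $z_j=\delta^{(j)}_K$.

*Step 1: two nearly invariant functions.* Let $t=(0,\dots,0,1)$ and $\gamma=\min\{\Gamma,2\}$. Let $(\gamma_k)$ be either $(1,\dots,1)$ or $(\gamma,\dots,\gamma,1)$. For $\lambda\in\{1/M,1/2\}$, the game with $\varepsilon_k=\lambda\gamma_k$ is admissible in Definition 1. Its benchmark does not depend on $\lambda$. It equals $z$ in the first case, and in the second it equals
$$\varphi(z)=\frac{z}{\gamma-(\gamma-1)z}.$$

Fix one of the two cases and write $V_\lambda$ for the average action. Put
$$A_0=\sum_k\delta_k(T_kf-f),\qquad A_1=\sum_k\delta_k\gamma_k(T_kf-f).$$
Equation (3) and $\|V_\lambda-f\|\le\eta$ give $|A_0-\lambda A_1|\le2\eta$ for both values of $\lambda$. These values differ by at least $1/4$, so $|A_1|\le16\eta$. For $V=V_{1/M}$, equation (3) also gives
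$$|TV-V|=\frac1M\Big|\sum_k\delta_k\gamma_k(T_kV-f)\Big|\le\frac{|A_1|+2\eta}{M}.$$
The two cases therefore yield functions $U$ and $\tilde U$ with
$$\|U-z\|,\ \|\tilde U-\varphi(z)\|\le\eta,\qquad\|TU-U\|,\ \|T\tilde U-\tilde U\|\le\frac{18\eta}M.\tag{7}$$

*Step 2: the chain stays close to its starting point.* For $m\le M$, (7) implies
$$|Ez_m-z_0|\le20\eta,\qquad|E\varphi(z_m)-\varphi(z_0)|\le20\eta.$$
On $[0,1]$ we have $0\le\varphi'\le2$ and $\varphi''\ge(\gamma-1)/2$. Taylor's formula gives
$$E(z_m-z_0)^2\le C_1\eta\quad\text{for all }m\le M,\qquad C_1=\frac{240}{\gamma-1}.\tag{8}$$

*Step 3: a population at which beliefs hardly vary.* Let $m=\lfloor M\rfloor$ and $\nu(\delta)=\operatorname{Var}_\delta U(\delta')$. The sum
$$N=\sum_{j<m}\big[U(\delta^{(j+1)})-TU(\delta^{(j)})\big]$$
consists of martingale differences, and (7) gives $|N|\le|z_m-z_0|+20\eta$. Hence
$$\sum_{j<m}E\nu(\delta^{(j)})=EN^2\le2C_1\eta+800\eta^2\le C\eta.$$
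Choose $j$ uniformly from $\{0,\dots,m-1\}$. By Markov's inequality, each of $\nu(\delta^{(j)})$ and $(z_j-z_0)^2$ exceeds three times its mean with probability at most $1/3$. So some $\delta^*\in\Delta$ satisfies
$$\nu(\delta^*)\le C\eta/M,\qquad(\delta^*_K-z_0)^2\le3C_1\eta.\tag{9}$$
Let $\eta_0=1/(432C_1)$. If $\eta\le\eta_0$ and $z_0\in[\frac13,\frac23]$, then $\delta^*_K\in[\frac14,\frac34]$.

*Step 4: conclusion.* If $\eta>\eta_0$, we are done. Otherwise take $z_0=1/2$ and
$$h=\max\{24\eta,\ 1/(4\sqrt n)\}\le1/4.$$
By (7) and $M\ge4$, we have $\|TU-z\|\le6\eta$. Thus $TU(\delta^*[h])-TU(\delta^*)\ge h-12\eta\ge h/2$. Combining (6) and (9),
$$h^2\le C\big(e^{\Lambda nh^2}-1\big)\frac\eta M.$$
If $h=1/(4\sqrt n)$, this gives $\eta\ge cM/n$. If $h=24\eta$, then $n\eta^2\ge96^{-2}$ and
$$e^{576\Lambda n\eta^2}\ge cM\eta\ge cM/\sqrt n.$$
These two inequalities give $n\eta^2\ge cL$.

For the last claim of the theorem, note that $L\le3\log M$, that $2\log M\le L+\log n$, and that $\log M\le M$. ∎

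The theorem includes the case $\rho=1$, in which there is no friendship paradox. Under the best rule, sampling bias therefore changes only the constants, and sampling uncertainty determines the rate. Under maximum likelihood the two interact, because uncertainty brings back the entire bias.

### 3.3 A simple example

We borrow the population from the example in Bjerre-Nielsen and Busch (2022). There are two types with degree ratio $3/2$. The popular type makes up $40\%$ of the population, and hence $50\%$ of friends. Agents play the conformity game with $t=(0,1)$ and $a=8$, and $n\to\infty$.

Write $p$ for the share of popular friends. The limiting benchmark is
$$F(p)=\frac{4p}{9-5p}=\sum_{j\ge1}\frac49\Big(\frac59\Big)^{j-1}p^j,$$
so $F(1/2)=4/13\approx0.308$. Under sampling bias alone, agents would treat a popular share of $50\%$ as common knowledge, and the average action would be $0.4$.

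Now let everybody be sophisticated, and write $Sg(p)=E[g(W_\tau)\mid W_0=p]$. We have $\mathcal Ap^j=\binom j2(p^{j-1}-p^j)$, and $S(g-a\mathcal Ag)=g$ for polynomials $g$. Therefore
$$Sp^j=\frac{p^j+4j(j-1)\,Sp^{j-1}}{(2j-1)^2}.$$
So $Sp^j$ is a convex combination of $p,\dots,p^j$. The weight on $p$ is $\prod_{i=2}^j4i(i-1)/(2i-1)^2$, which is at least $\pi/4$ by Wallis's product. It follows that
$$v(1/2)\ge\frac\pi4\cdot\frac12+\Big(1-\frac\pi4\Big)\frac4{13}>0.458.$$
With arbitrarily many friends, the sophisticated society ends up further from the benchmark than sampling bias alone would take it.

## 4 Forming perceptions that survive higher-order reasoning

We first show that the weakness of maximum likelihood is shared by other standard methods.

**Definition 2.** A rule is *$\beta$-regular* if, for every population $\delta$ and every type $k$ of the observer,
$$\big\|E[\delta'\mid k]-\delta\big\|\le\beta/n\qquad\text{and}\qquad E\big[\|\delta'-\delta\|^2\mid k\big]\le\beta/n.$$

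**Theorem 5.** *Let $M\ge4$. Every $\beta$-regular rule satisfies*
$$c\min\{1,M/n\}\le D(R)\le C\min\{1,M/n\},$$
*where the constants also depend on $\beta$. Maximum likelihood is regular. So is Bayesian updating from any fixed prior with a positive Lipschitz density on $\Delta$. In both cases $\beta$ does not depend on $n$.*

*Proof.* See Appendix A.4. ∎

Regular rules attain the optimal rate for $M\le\sqrt n$. For larger multipliers it pays to accept a larger estimation error in exchange for an estimate that others would reproduce.

**Proposition 6.** *Let $M\ge4$.*

1. *There is a rule with beliefs supported on a finite grid for which $D(R)\le C\sqrt{L/n}$.*
2. *If $M\ge n$, the same bound is attained by Bayesian updating from a uniform prior on a suitable finite set.*

*Proof.* See Appendix A.5. ∎

The first rule rounds the observed shares to a grid with mesh of order $\sqrt{L/n}$, makes a small adjustment that removes drift, and then discounts popular friends as in (1). An agent who places the population in one category expects almost everybody to place it in the same category, so her higher-order beliefs barely move. Part 2 shows that for $M\ge n$ the optimal rate is compatible with a common prior.

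Rounding makes behavior insensitive to small changes in the population. The next result shows that every successful rule has this feature when the multiplier is large.

**Proposition 7.** *Let $M\ge4$ and suppose that $\eta=D(R)\le\eta_0$. Let $U$ be the average action in the game with $t=(0,\dots,0,1)$ and all $\varepsilon_k=1/M$, whose benchmark is $\delta_K$. For every $z_0\in[\frac13,\frac23]$ there is a population $\delta$ with $|\delta_K-z_0|\le C\sqrt\eta$ such that*
$$|U(\delta[h])-U(\delta)|\le C\sqrt{\eta/M}\qquad\text{whenever }|h|\le1/(4\sqrt n).$$

*Proof.* Take $\delta=\delta^*$ from (9). Inequality (6) gives the bound for $TU$, and (7) transfers it to $U$. ∎

For $M\ge n$, average behavior thus moves across this window by at most a fraction $C\sqrt\eta$ of the change in the benchmark.

Finally, we show that the lower bounds depend on $\Gamma>1$. Under the *self-inclusive rule*, an agent selects $n$ of her neighbors at random and adds herself to the group. She then applies $\hat\delta$ to the shares of the types among these $n+1$ people.

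**Proposition 8.** *Suppose that $\varepsilon_1=\dots=\varepsilon_K$. Under the self-inclusive rule, $V=f$ for every degree vector, every population and every value of the common multiplier.*

*Proof.* Let $k_0$ be the agent's type and $k_1,\dots,k_n$ the types of the selected neighbors. Her estimate of $\delta_l$ is
$$X_l=\frac{\sum_{j=0}^n\mathbf 1_{k_j=l}/d_l}{\sum_{j=0}^n1/d_{k_j}}.$$
Write $p=p(\delta)$ and $\bar d=\sum_kd_k\delta_k$, so that $\delta_k=\bar d\,p_k/d_k$. Let $E^*$ denote expectation when all $n+1$ types are independent draws from $p$. Since $X_l$ is symmetric in these types,
$$EX_l=\bar d\,E^*\Big[\frac{X_l}{d_{k_0}}\Big]=\frac{\bar d}{n+1}\,E^*\Big[X_l\sum_{j=0}^n\frac1{d_{k_j}}\Big]=\frac{\bar d\,p_l}{d_l}=\delta_l.$$
With a common multiplier, $f(\delta)=\delta\cdot t$ is linear. Hence $Tf=f$, and $f$ solves (3). ∎

The shares in the group have bias and mean squared error of order $1/n$, so this rule is regular. By Theorem 5, its worst-case distortion returns to order $\min\{1,M/n\}$ once multipliers may differ by any fixed factor.

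## 5 Related Literature

Jackson (2019) shows how the friendship paradox distorts norms when agents take their friends to be representative. Frick, Iijima and Ishii (2022) study the analogous neglect of sorting, and Charness et al. (2026) provide experimental evidence on the friendship paradox. The closest paper is Bjerre-Nielsen and Busch (2022). We take from it the sampling model, the naive and maximum likelihood agents, and the observation that equilibrium expectations involve Bernstein polynomials. Its results on sophistication assume infinite samples, and its comparative statics in the sample size concern two degree types. It does not optimize over rules.

A second literature treats players as statisticians. In Salant and Cherry (2020), players draw inferences from samples of actions. In Liang (2019), they apply different learning rules to common data. Cripps et al. (2008) and Frick, Iijima and Ishii (2023) study common learning from private signals about finitely many states, and the latter find exponential rates of convergence. The same force underlies Proposition 6. In our setting the state is continuous, and the finite set of categories is part of the rule. We know of no earlier result that determines the optimal equilibrium distortion over all rules as a function of the sample size and the multiplier.

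The representation of higher-order expectations by a Markov chain goes back to Samet (1998), and Golub and Morris (2020) develop it for linear games. Under maximum likelihood, our chain is a Wright–Fisher process. Its fixation is classical and corresponds to the convergence of iterated Bernstein polynomials (Kelisky and Rivlin, 1967). The same process appears in iterated learning (Reali and Griffiths, 2010) and in model collapse (Shumailov et al., 2024; Suresh et al., 2024). Kanabar and Gastpar (2025) give minimax bounds for recursive estimation when fresh real data keep arriving. In these papers the chain itself is the object of study. Our lower bound must first deduce its behavior from equilibrium averages, which is the purpose of Steps 1 and 2.

Several other ideas are borrowed. Inequality (6) is an instance of the bound of Hammersley (1950) and Chapman and Robbins (1951). Rounding makes an estimator unusually accurate at selected points, as in Hodges's example of superefficiency. A logarithmic sample requirement also arises when a message is relayed along a long line of noisy channels (Niesen et al., 2007). The recursion in Section 3.3 is the duality between the Wright–Fisher diffusion and Kingman's coalescent. The identity $EX_l=\delta_l$ in Proposition 8 is known from conditional importance sampling (Andrieu et al., 2010; Cardoso et al., 2022).

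## 6 Conclusion

In the games we study, the number of friends needed to undo the friendship paradox depends on the social multiplier. Standard estimators need many more friends than the multiplier. Coarse rules need many more than its logarithm, and this is the best possible. Teaching agents the correct weights can therefore leave behavior almost unchanged when the motive to conform is strong.

Our analysis has limits. The criterion is the worst-case distortion of average behavior, and we do not rank rules by welfare, which also depends on miscoordination between agents. We assume linear best responses, a bounded degree ratio and no sorting. The lower bound concerns commonly known rules, so it does not cover agents who wrongly assume that everybody shares their estimate. Heavy-tailed degrees and homophily are natural next cases.

## References

Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B* 72.

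Bjerre-Nielsen, A. and M. B. Busch (2022). Statistical inference in social networks: how sampling bias and uncertainty shape decisions. arXiv:2205.13046.

Cardoso, G., S. Samsonov, A. Thin, E. Moulines and J. Olsson (2022). BR-SNIS: bias reduced self-normalized importance sampling. *NeurIPS*.

Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22.

Charness, G., F. Feri, M. O. Jackson, M. A. Meléndez-Jiménez and M. Sutter (2026). The friendship paradox: causal evidence of its behavioral consequences. arXiv:2608.07819.

Cripps, M. W., J. C. Ely, G. J. Mailath and L. Samuelson (2008). Common learning. *Econometrica* 76.

Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Feld, S. L. (1991). Why your friends have more friends than you do. *American Journal of Sociology* 96.

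Frick, M., R. Iijima and Y. Ishii (2022). Dispersed behavior and perceptions in assortative societies. *American Economic Review* 112.

Frick, M., R. Iijima and Y. Ishii (2023). Learning efficiency of multiagent information structures. *Journal of Political Economy* 131.

Golub, B. and S. Morris (2020). Expectations, networks, and conventions. arXiv:2009.13802.

Hammersley, J. M. (1950). On estimating restricted parameters. *Journal of the Royal Statistical Society B* 12.

Jackson, M. O. (2019). The friendship paradox and systematic biases in perceptions and social norms. *Journal of Political Economy* 127.

Kanabar, M. and M. Gastpar (2025). Model non-collapse: minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273.

Kelisky, R. P. and T. J. Rivlin (1967). Iterates of Bernstein polynomials. *Pacific Journal of Mathematics* 21.

Liang, A. (2019). Games of incomplete information played by statisticians. arXiv:1910.07018.

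Niesen, U., C. Fragouli and D. Tuninetti (2007). On the capacity of line networks. *IEEE Transactions on Information Theory* 53.

Reali, F. and T. L. Griffiths (2010). Words as alleles: connecting language evolution with Bayesian learners to models of genetic drift. *Proceedings of the Royal Society B* 277.

Salant, Y. and J. Cherry (2020). Statistical inference in games. *Econometrica* 88.

Samet, D. (1998). Iterated expectations and common priors. *Games and Economic Behavior* 24.

Shumailov, I., Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson and Y. Gal (2024). AI models collapse when trained on recursively generated data. *Nature* 631.

Suresh, A. T., A. Thangaraj and A. N. K. Khandavally (2024). Rate of model collapse in recursive training. arXiv:2412.17646.

## A Appendix

### A.1 Proof of Theorem 2

*Part 1.* Let $\psi(y)=\sum_ky_k(1-y_k)$. The operator $B_k$ fixes linear functions, and $B_k\psi=(1-1/d_k)\psi$. The right side of (5) is a contraction on pairs of bounded functions. We show that it preserves the nonempty closed set of pairs whose two components satisfy
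$$|u(y)-y\cdot t|\le\rho d_K\bar\varepsilon\,\psi(y).$$
The weights $y_k$ and $\hat\delta_k(y)$ in (5) sum to one and are at most $\rho y_k$. Also, $|t_k-y\cdot t|\le1-y_k$. Each component of the image therefore differs from $y\cdot t$ by at most
$$\rho\bar\varepsilon\,\psi(y)+\Big(1-\frac1{d_K}\Big)\rho d_K\bar\varepsilon\,\psi(y)=\rho d_K\bar\varepsilon\,\psi(y).$$
So the fixed point lies in this set. Both claims follow from $\psi\le1$ and (2).

*Part 2.* The weights $\omega_l=\varepsilon_l/d_l$ are nonincreasing in $l$. With $p=p(\delta)$,
$$f(\delta)=\frac{\sum_lp_l\omega_lt_l}{\sum_lp_l\omega_l}.$$
Two nondecreasing functions of $l$ have nonnegative covariance under any distribution. Applied to $-\omega$ and $t$ under $p$, this gives $f\le\ell$.

Fix $k$, and let $X$ be the total weight of $d_k-1$ independent draws from $p$. By exchangeability of the neighbors,
$$T_kf(\delta)=\sum_lp_l\omega_lt_l\zeta_l,\qquad\zeta_l=E\Big[\frac{d_k}{\omega_l+X}\Big].$$
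The same identity for $t=(1,\dots,1)$ gives $\sum_lp_l\omega_l\zeta_l=1$. Since $\zeta_l$ is nondecreasing, the covariance inequality under weights proportional to $p_l\omega_l$ gives $T_kf\ge f$.

Hence $\Phi f\ge f$. Since $T_k\ell=\ell$ and $f\le\ell$, we also have $\Phi\ell\le\ell$. Iterating $\Phi$ gives $f\le V\le\ell$.

Let $\Phi_\lambda$ and $V_\lambda$ correspond to the game $(t,\lambda\varepsilon)$. For $\lambda'<\lambda$,
$$\Phi_{\lambda'}V_\lambda-V_\lambda=(\lambda-\lambda')\sum_k\delta_k\varepsilon_k(T_kV_\lambda-f)\ge0,$$
because $T_kV_\lambda\ge T_kf\ge f$. Thus $V_{\lambda'}\ge V_\lambda$. Convergence to $\ell$ follows from part 1. ∎

### A.2 Proof of Proposition 3

We use the standard facts that $W$ has continuous paths and is a Feller process whose generator extends $\mathcal A$ on $C^2(\Delta)$ (Ethier and Kurtz, 1986, Chapter 8).

For continuous $g$, let $Sg(p)=E[g(W_\tau)\mid W_0=p]$. Let $S_ng$ be the fixed point of the map
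$$u\mapsto\sum_k\hat\delta_k(p)\big[\varepsilon_kg+(1-\varepsilon_k)B_ku\big].\tag{10}$$
Both $S$ and $S_n$ are linear with norm at most one. Let $F_n=f\circ\hat\delta$. Then $V\circ\hat\delta=S_nF_n$, and $F_n\to F$ uniformly because $an^2\varepsilon_k/d_k\to\rho_k^{-2}$. By the Weierstrass theorem, it suffices to show that $S_ng\to Sg$ uniformly for polynomials $g$.

The operator $\mathcal A$ does not raise the degree of a polynomial. So $u=Sg$ is a polynomial, and it solves $u-a\mathcal Au=g$. The moments of the multinomial distribution give $B_ku=u+\mathcal Au/d_k+O(n^{-2})$ uniformly. Since $1-\varepsilon_k=ad_k\varepsilon_k$, the map (10) moves $u$ by
$$\sum_k\hat\delta_k(p)\,\varepsilon_k\big[g-u+ad_k(B_ku-u)\big]=O(n^{-2}).$$
Its contraction modulus is $1-\varepsilon_K$, and $1/\varepsilon_K=O(n)$. Hence $\|S_ng-u\|=O(1/n)$.

For the strict inequality, let $\omega_k=\rho_k^{-2}$ and $\mu_k=p_k\omega_k/(p\cdot\omega)$. Differentiating gives
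$$\partial_k\partial_lF=-\frac{\omega_k\omega_l(t_k+t_l-2F)}{(p\cdot\omega)^2},\qquad\text{so}\qquad\mathcal AF=-\frac{\operatorname{Cov}_\mu(\omega,t)}{p\cdot\omega}.$$
This is nonnegative on $\Delta$ and positive in the interior. By Dynkin's formula, $v-F=E\int_0^\tau\mathcal AF(W_r)\,dr$. By continuity of paths, this is positive at interior starting points. ∎

### A.3 Proof of inequality (6)

Write $z=\delta_K$, $q=p_K(\delta)$ and $q'=p_K(\delta[h])$. We have $q=\kappa z/(\kappa z+1-z)$, where $\kappa\in[1,\rho]$ is $d_K$ divided by the mean degree of the other types. Passing to $\delta[h]$ leaves $\kappa$ unchanged. Therefore
$$|q'-q|\le\rho|h|,\qquad q(1-q)\ge\frac{z(1-z)}\rho\ge\frac3{16\rho}.$$

The law $P_{\delta[h]}$ is absolutely continuous with respect to $P_\delta$. Let $Z$ be its density. The relative shares of the types other than $K$ are the same in the two populations. The agent's own type and her at most $\rho n$ neighbors therefore give
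$$E_\delta Z^2\le\Big(1+\frac{h^2}{z(1-z)}\Big)\Big(1+\frac{(q'-q)^2}{q(1-q)}\Big)^{\rho n}\le e^{6h^2+6\rho^4nh^2}\le e^{\Lambda nh^2}.$$
The law of $\delta'$ given $s$ does not depend on the population, so
$$Tg(\delta[h])-Tg(\delta)=E_\delta\big[(Z-1)\big(g(\delta')-Tg(\delta)\big)\big].$$
The Cauchy–Schwarz inequality gives (6). ∎

### A.4 Proof of Theorem 5

*Upper bound.* For the games in Definition 1, the first and second derivatives of $f$ are bounded by $C$. Regularity and Taylor's formula give $|T_kf-f|\le C/n$. Apply (4) with $G=\Delta$, and recall that $D(R)\le1$.

*Lower bound.* We use the notation of the proof of Theorem 4. Its lower bound gives $\eta\ge c/n$, which settles the claim for bounded $n$. So assume that $n$ exceeds a large constant and that $\eta\le\eta_0$.

Apply (6) with $g=z$ and $h=1/(4\sqrt n)$. By regularity, the difference on the left is at least $h-2\beta/n\ge h/2$. Hence $\operatorname{Var}_\delta\delta'_K\ge\kappa_0/n$ whenever $\delta_K\in[\frac14,\frac34]$, where $\kappa_0>0$ depends only on $\rho$.

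Start the chain at $z_0=1/2$, and let $m\le M$. By (8), each $z_j$ with $j\le m$ lies in $[\frac14,\frac34]$ with probability at least $1/2$. So the sum of martingale differences
$$N=\sum_{j<m}\big(z_{j+1}-E[z_{j+1}\mid\delta^{(j)}]\big)$$
satisfies $EN^2\ge\kappa_0m/(2n)$. Regularity gives $|N|\le|z_m-z_0|+\beta m/n$. Using (8) again,
$$\frac{\kappa_0m}{2n}\le2C_1\eta+\frac{2\beta^2m^2}{n^2}.$$
Take $m=\lfloor\min\{M,\kappa_0n/(8\beta^2)\}\rfloor\ge1$. The last term is then at most $\kappa_0m/(4n)$, so $\eta\ge cm/n\ge c\min\{1,M/n\}$.

*The two examples.* Since $\hat\delta$ has bounded first and second derivatives, it suffices to check Definition 2 in the coordinates $p=p(\delta)$. Under maximum likelihood, the next state is $y$. It has mean $p$ and mean squared error at most $C/n$.

For the Bayesian rule, let constants also depend on the prior. Given $(k,y)$, the posterior density of $p$ is proportional to
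$$\Psi(p)\prod_lp_l^{\,d_ky_l+\mathbf 1_{l=k}},$$
where $\Psi(p)$ is the prior density at $\hat\delta(p)$ multiplied by $(\sum_lp_ln/d_l)^{-K-1}$. This factor accounts for the Jacobian of $\hat\delta$ and for the agent's own type. The function $\Psi$ is Lipschitz and bounded above and away from zero, uniformly in the degrees.

Without $\Psi$, the posterior would be a Dirichlet law. Its mean $\mu$ satisfies $\|\mu-y\|\le C/n$, and $E_{\rm Dir}\|p-\mu\|^2\le C/n$. Reweighting by $\Psi$ changes the second bound by at most a constant factor. The posterior mean of $p-\mu$ is
$$\frac{E_{\rm Dir}\big[(p-\mu)(\Psi(p)-\Psi(\mu))\big]}{E_{\rm Dir}\Psi},$$
which has norm at most $C/n$. Averaging over $y$ gives regularity. ∎

### A.5 Proof of Proposition 6

We work in the coordinates $p=p(\delta)$. A rule is then a random point $p'$ for each observation, and the belief is the law of $\hat\delta(p')$. For the games in Definition 1, the first and second derivatives of $f\circ\hat\delta$ are bounded by $C$.

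**Part 1.** Let $w_0^2=2(L+\log(18K^2))/n$. If $w_0>1$, the bound holds for every rule. Otherwise choose $w\in[w_0,2w_0]$ with $1/w$ an integer, and let $G=\Delta\cap(w\mathbb Z)^K$.

*Rounding.* Let $[y]$ be a closest point to $y$ among the points of $G$ whose support is contained in that of $y$. Rounding each coordinate up or down while preserving the sum shows that $\|[y]-y\|\le w$. If $g\in G$ and $\|y-g\|<w/2$, then the support of $g$ is contained in that of $y$, and $[y]=g$.

Fix the observer's type $k$. Suppose that her neighbors are drawn from a grid point $g$, and put $\xi=\|y-g\|$. Then $\|[y]-g\|\le3\xi\,\mathbf 1_{\xi\ge w/2}$. Hoeffding's inequality gives $P(\xi\ge r)\le2Ke^{-2nr^2}$. Integrating and using $nw^2\ge2$,
$$E\|[y]-g\|^2\le18Ke^{-nw^2/2}\Big(\frac{w^2}4+\frac1{2n}\Big)\le qw^2,\qquad q=\frac{e^{-L}}{2K}.$$
Since $\|[y]-g\|/w$ is an integer, $P([y]\ne g)\le q$. For the same reason, the drift $b(g)=E([y])-g$ satisfies $\|b(g)\|\le qw$.

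*Removing the drift.* Let $\mathcal U$ be the space of maps $u:G\to\mathbb R^K$ such that each $u(g)$ has coordinate sum zero and support contained in that of $g$. Let $Qu(g)=Eu([y])$. The support of $[y]$ is contained in that of $g$, so $b\in\mathcal U$ and $Q$ preserves $\mathcal U$. Moreover, $\|I-Q\|\le2q\le1/2$. The Neumann series therefore gives $u\in\mathcal U$ with
$$Qu=-b,\qquad\|u\|\le2qw.$$

*The rule.* An agent of type $k$ who sees $y$ computes $g'=[y]$ and picks an index $l_0$ in its support. For each $l\ne l_0$, with probability $|u_l(g')|/w$ she sets
$$p'=g'+w\operatorname{sign}(u_l(g'))\,(e_l-e_{l_0}),$$
where $e_l$ is the $l$th unit vector. With the remaining probability she sets $p'=g'$. The probabilities of moving sum to at most $2Kq\le1$. A move changes only positive coordinates of $g'$, so $p'\in G$. The conditional mean of $p'$ is $g'+u(g')$.

*The bound.* If neighbors are drawn from $g\in G$, then for every type
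$$Ep'=g+b(g)+Qu(g)=g,\qquad E\|p'-g\|^2\le(2+4K)qw^2\le3e^{-L}w^2.$$
By Taylor's formula, we may take $b_0=Ce^{-L}w^2$ in (4). If neighbors are drawn from an arbitrary $p$, then $E\|p'-p\|\le2w+C/\sqrt n\le Cw$, so we may take $b_1=Cw$. Hence
$$D(R)\le Cw\big(1+Mwe^{-L}\big).$$
Finally, $w\le C\sqrt{L/n}$ and $M/\sqrt n\le e^{L/2}$, so $Mwe^{-L}\le C\sqrt L\,e^{-L/2}\le C$.

**Part 2.** For $M\ge n$ we have $\log M\le L$. Let $w^2=(2K+6)(\log M)/n$, so that $w\ge3/\sqrt n$. It suffices to show that $D(R)\le Cw$, and we may assume that $Kw^2\le1$.

*The prior.* Let $H(p,g)$ be the Euclidean distance between the vectors $\sqrt p$ and $\sqrt g$. Let $G$ be a maximal subset of $\{g\in\Delta:\min_lg_l\ge w^2\}$ whose points are at distance at least $w$ from each other. Comparing volumes gives $|G|\le(3/w)^K\le M^K$. The prior is uniform on $G$, and $p'$ is drawn from the posterior.

Let neighbors be drawn from $p$. The point $(1-Kw^2)p+w^2(1,\dots,1)$ is within distance $\sqrt{2K}\,w$ of $p$. So some $g^*\in G$ has $H(p,g^*)\le Cw$. If $p\in G$, take $g^*=p$. Since $\sqrt{p_l/g_l^*}\le1+H(p,g^*)/w$,
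$$\chi^2:=\sum_l\frac{(p_l-g_l^*)^2}{g_l^*}\le H(p,g^*)^2\Big(2+\frac{H(p,g^*)}w\Big)^2\le Cw^2.$$

*The posterior.* Fix the observer's type $k$ and a point $g\in G$. Put $H=H(g,g^*)$ and $Z=\prod_l(g_l/g_l^*)^{d_ky_l}$. Since $\hat\delta_k(g^*)\ge w^2/\rho\ge1/(\rho n)$, the posterior probability of $g$ is at most $\min\{1,\rho nZ\}\le\rho n\sqrt Z$. By the Cauchy–Schwarz inequality,
$$\sum_lp_l\sqrt{\frac{g_l}{g_l^*}}=\sum_l\sqrt{g_lg_l^*}+\sum_l\frac{p_l-g_l^*}{\sqrt{g_l^*}}\Big(\sqrt{g_l}-\sqrt{g_l^*}\Big)\le1-\frac{H^2}2+\chi H.$$
Therefore
$$P(p'=g\mid k)\le\rho n\,\big(1-H^2/2+\chi H\big)^{d_k}.\tag{11}$$

*The bound.* If $p\in G$, then $\chi=0$. Summing (11) over $g\ne p$ gives
$$P(p'\ne p\mid k)\le\rho M^{K+1}e^{-nw^2/2}=\rho M^{-2}.$$
So we may take $b_0=\rho M^{-2}$.

For arbitrary $p$, every $g$ with $H\ge\max\{4\chi,2w\}$ has probability at most $\rho ne^{-nw^2}$ by (11). These points have total probability at most $\rho M^{-2}$. All other points satisfy $\|g-p\|\le2H(g,p)\le Cw$. Since $1/M\le1/n\le w$, we may take $b_1=Cw$. Now (4) gives $D(R)\le Cw+\rho/M\le Cw$. ∎
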